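# A Distribution-Free Law of the Iterated Logarithm for $k_n$-NN Regression Estimates and the Best Constant in Their Rate of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The exact almost sure rate of the fluctuation of $k_n$-NN regression estimates is found for an arbitrary distribution of the observations, under a moment condition only. For smoothness of order at most one, a weighted $k_n$-NN estimate is shown to have the smallest almost sure error constant among all estimates.**

## Introduction

Györfi [1] proved that the error of the $k_n$-nearest-neighbor ($k_n$-NN) estimate at a random point is $O(k_n^{-1/2}+(k_n/n)^{\alpha/d})$ in probability. He assumed only a second moment and smoothness of order $\alpha$ for the ball averages of the regression function. Distribution-free consistency is due to Stone [2], and its pointwise almost sure form to Devroye [3], [4] and Walk [5]. Without a density, Krzyżak [6] gave weak and strong rates for kernel estimates, and Kpotufe [7] gave NN bounds with a factor $\log n$ for Lipschitz regression functions. For recent mean square results see Györfi, Pestov, Walk, and Weiss [8].

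Laws of the iterated logarithm for local averages were obtained by Härdle [9], Horváth and Yandell [10], and Einmahl and Mason [11]; see also Dony and Einmahl [12]. Their regression results need a density and local regularity of the conditional distribution.

We prove this law, with its exact constant, without a density, without continuity, without excluding ties, and with only a second moment. We determine exactly the sequences $k_n$, among those in (1) below, for which it holds universally. We also give the sharp rate for the remaining sequences and for infinite variance. Finally, under the assumptions of [1] with $\alpha\le1$, we calculate the best almost sure error constant that any estimate can have, and we attain it.

## $k_n$-NN Regression Estimate

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$, and let $Z^n$ consist of the first $n$ sample pairs. Write $\mu$ for the distribution of $X$, and put $m(z)=E(Y|X=z)$ and $\sigma^2(z)=\operatorname{var}(Y|X=z)$. The closed Euclidean ball with center $z$ and radius $r$ is $S_{z,r}$.

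Order $Z^n$ by increasing $\|X_i-z\|$, the smaller index coming first in a tie, and let $Y^z_{1,n},\dots,Y^z_{n,n}$ be the ordered responses. Let $w\ge0$ be bounded and nonincreasing on $(0,\infty)$, zero on $(1,\infty)$, with $\int w=1$. Put

$$m_n(z)=\frac1{W_n}\sum_{i=1}^{k_n}w(i/k_n)Y^z_{i,n},\qquad W_n=\sum_{i=1}^{k_n}w(i/k_n).$$

The *ordinary* estimate, studied in [1], has $w=1$ on $(0,1]$. With $\ell_n=\log\log n$, we assume that $1\le k_n\le n$ and

$$k_n\text{ is nondecreasing},\qquad k_n/\ell_n\to\infty,\qquad k_n/n\to0.\tag{1}$$

The middle condition already appears in the criteria for strong consistency [4]. Note that $W_n\sim k_n$. Define

$$N_n=k_n+\sum_{i=1}^n\frac{k_i}{i}.$$

Let $R_n(u,i)-1$ be the number of $j\le n$ for which either $\|X_j-z\|<\|u-z\|$, or these distances are equal and $j<i$. Split the error as $m_n(z)-m(z)=V_n(z)+B_n(z)$, where

$$B_n(z)=\frac1{W_n}\sum_{i=1}^n\int w\Big(\frac{R_n(u,i)}{k_n}\Big)\big(m(u)-m(z)\big)\mu(du).$$

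For the ordinary estimate without ties, $B_n(z)$ is $n/k_n$ times the integral of $m-m(z)$ over the $k_n$-NN ball.

For $\alpha>0$ put $\beta=\alpha/d$ and

$$K(z)=\limsup_{r\to0}r^{-\alpha}\left|\frac1{\mu(S_{z,r})}\int_{S_{z,r}}m\,d\mu-m(z)\right|,\qquad D(z)=\liminf_{r\to0}\frac{\mu(S_{z,r})}{r^d}.$$

The smoothness condition of [1] amounts to $K<\infty$ mod $\mu$. For every $\mu$ one has $0<D\le\infty$ mod $\mu$ [3]. Finally, let $\|w\|^2=\int w^2$ and $A_w=(1+\beta)\int t^\beta w(t)\,dt$. Both equal one for the ordinary estimate.

*Theorem 1:* Assume (1) and $E|Y|^p<\infty$ for some $p>1$. For all $z$ mod $\mu$, statements a)–c) hold almost surely (a.s.).

a) With the first term omitted when $p<2$,

$$|V_n(z)|\le\big(\sigma(z)\|w\|+o(1)\big)\sqrt{\frac{2\ell_n}{k_n}}+o\left(\frac{N_n^{1/p}}{k_n}\right).\tag{2}$$

b) If $p\ge2$, $\mu(\{z\})=0$, and

$$N_n^{2/p}=O(k_n\ell_n),\tag{3}$$

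then for either sign

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{k_n}{2\ell_n}}\,V_n(z)=\sigma(z)\|w\|.\tag{4}$$

c) $B_n(z)\to0$, and if $K(z)<\infty$, then

$$|B_n(z)|\le\big(A_wK(z)D(z)^{-\beta}+o(1)\big)(k_n/n)^{\beta}.$$

Moreover, the last term of (2) is sharp:

d) For every positive sequence $y_n=o(N_n^{1/p})$ there is a distribution with $X$ uniform on $[0,1]^d$, $m=0$, and $E|Y|^p<\infty$ such that, for each $z$, the ordinary estimate satisfies $|V_n(z)|\ge y_n/k_n$ infinitely often a.s.

By Fubini's theorem, $z$ may be replaced by $X$. By b) and d), for $p\ge2$ the ordinary estimate obeys (4) for all distributions with $E|Y|^p<\infty$ *if and only if* (3) holds. For $p=2$, condition (3) admits $k_n\sim n^a$, $0<a<1$, and even $k_n\sim n^{1/\ell_n}$, but not $k_n\sim\exp\sqrt{\log n}$.

Now put $\gamma=\alpha/(2\alpha+d)$ and, for large $n$, take $k_n=\lceil c\,n^{2\gamma}\ell_n^{1-2\gamma}\rceil$ with $c>0$. Then $N_n=O(k_n)$. Hence, for every $\alpha>0$ and every distribution covered by the theorem of [1],

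$$\limsup_{n\to\infty}\Big(\frac n{\ell_n}\Big)^{\gamma}|m_n(X)-m(X)|\le\sigma(X)\|w\|\sqrt{\frac2c}+A_wK(X)\Big(\frac c{D(X)}\Big)^{\beta}\quad\text{a.s.}\tag{5}$$

Given positive numbers $K_0,\sigma_0,D_0$, let $\mathcal P$ be the class of distributions with $EY^2<\infty$ and with $K\le K_0$, $\sigma\le\sigma_0$, $D\ge D_0$ mod $\mu$. Put

$$C_*=\big((1+\beta)K_0\big)^{1-2\gamma}\left(\frac{(1+\beta)(1+2\beta)\sigma_0^2}{\beta^2D_0}\right)^{\gamma}.$$

*Theorem 2:* a) Take $w(t)=(1+1/\beta)(1-t^\beta)_+$ and $c=D_0\big(C_*/((1+\beta)K_0)\big)^{1/\beta}$. For every distribution in $\mathcal P$,

$$\limsup_{n\to\infty}\,(n/\ell_n)^\gamma|m_n(X)-m(X)|\le C_*\quad\text{a.s.}$$

b) Let $\alpha\le1$. For every sequence of measurable estimates $\hat m_n(z)=\hat m_n(z,Z^n)$ there is a distribution in $\mathcal P$ for which

$$\limsup_{n\to\infty}\,(n/\ell_n)^\gamma|\hat m_n(X)-m(X)|\ge C_*\quad\text{a.s.}$$

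For $1<\alpha<2$ the same holds with $C_*$ replaced by a positive constant depending only on $\mathcal P$.

The distribution in b) depends neither on $n$ nor on the point of estimation. We do not determine the best constant for $\alpha>1$, and we claim no lower bound over all estimates for $\alpha\ge2$.

The shape of the optimal weights is known from Korostelev's sup-norm problem [13]. Iterated-logarithm lower bounds in parametric problems are due to Farrell [14] and to Duchi and Haque [15]. Our proof of b) combines a sequence of tests, as in [15], with random signs on many scales, as in Antos, Györfi, and Kohler [16].

## $k_n$-NN Decision Rule

Let the label $\Theta$ take values in $\{1,\dots,M\}$. Put $P_i(z)=P(\Theta=i|X=z)$ and $L^*(z)=1-\max_iP_i(z)$. Let $P_{i,n}$ be the ordinary estimate of $P_i$, and let the decision $\Theta_n(z)$ be the smallest $i$ maximizing $P_{i,n}(z)$.

*Corollary:* Assume (1) and, for some $\delta>0$, that $k_n\ge(\log n)^\delta$ for large $n$. If each $P_i$ has $K<\infty$ mod $\mu$ and $k_n=o(n^{2\gamma}\ell_n^{1-2\gamma})$, then for $\mu$-almost every $z$ that is not an atom,

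$$\limsup_{n\to\infty}\sqrt{\frac{k_n}{2\ell_n}}\,|P_{i,n}(z)-P_i(z)|=\sqrt{P_i(z)(1-P_i(z))}\quad\text{a.s.}$$

Indeed, $N_n\le k_n(2+\log n)$, so (3) holds for large $p$, and Theorem 1 c) makes $B_n$ negligible.

For the decision itself, strong consistency is enough. It forces $\Theta_n(X)$ eventually to maximize $P_i(X)$. Thus the difference $P(\Theta_n(X)\ne\Theta|X,Z^n)-L^*(X)$, which is bounded in the corollary of [1], is a.s. zero for all large $n$.

## Proof

We use the differentiation theorem [17, Theorem 2.9.8]: the $\mu$-averages of an integrable function over $S_{z,r}$ tend to its value at $z$ as $r\to0$, for all $z$ mod $\mu$. The same then holds for open balls.

We also use an inequality of Einmahl and Li [18]. Let $\zeta_1,\dots,\zeta_n$ be independent and centered in a separable Banach space, and let $v=\sup\sum_iEf(\zeta_i)^2$ over linear functionals $f$ of norm at most one. For $s>2$ and $\delta,t>0$,

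$$P\Big(\max_{l\le n}\Big\|\sum_{i\le l}\zeta_i\Big\|\ge2E\Big\|\sum_{i\le n}\zeta_i\Big\|+t\Big)\le e^{-t^2/((2+\delta)v)}+\frac{C(\delta,s)}{t^s}\sum_{i\le n}E\|\zeta_i\|^s.\tag{6}$$

The first lemma is needed only for Theorem 1 b). Related statements for arbitrary norms are in Hochman [19].

*Lemma 1:* For all $z$ mod $\mu$, $\mu\{u:\|u-z\|=r\}=o(\mu(S_{z,r}))$ as $r\downarrow0$.

*Proof:* Let $\nu$ be the image of $\mu$ under $\pi(u)=(u,\|u\|^2)$. Put $H_{-1}=\emptyset$. For $j=0,\dots,d+1$, obtain $H_j$ by adding to $H_{j-1}$ all $j$-dimensional affine subspaces $A\subset R^{d+1}$ with $\nu(A\setminus H_{j-1})>0$. Every affine subspace of dimension less than $j$ is $\nu$-null outside $H_{j-1}$. So these sets $A\setminus H_{j-1}$ are essentially disjoint, and there are countably many of them. Also $\nu(H_{d+1})=1$.

Thus almost every $z$ belongs to, and is a $\mu$-density point of, one of the sets $G=\pi^{-1}(A\setminus H_{j-1})$. A sphere of positive radius about $z$ is the preimage of a hyperplane that misses $\pi(z)$. This hyperplane meets $A$ in dimension less than $j$. The measure of the sphere is therefore at most $\mu(S_{z,r}\setminus G)=o(\mu(S_{z,r}))$. ∎

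*Coding of the order.* For fixed $z$ put $F(r)=\mu(S_{z,r})$, $F(0-)=0$, and

$$\tau_i(r)=r+F(r)-\frac{F(r)-F(r-)}i,\qquad T_i=\tau_i(\|X_i-z\|),\qquad\Lambda_n(t)=\sum_{i\le n}P(T_i\le t).$$

If $r<r'$, then $\tau_i(r)<\tau_j(r')$ for all $i,j$. At a jump of $F$, $\tau_i(r)$ increases strictly with $i$. Hence the $T_i$ are a.s. distinct, and their order is the NN order. It follows that the jumps of $\Lambda_n$ are at most one, and

$$\Lambda_{n'}(t)\le\frac{n'}n\Lambda_n(t)\quad(n'\ge n),\qquad\quad\tau_i(r)\le t\ \Rightarrow\ nF(r-)\le\Lambda_n(t).\tag{7}$$

The set $\{u:\tau_i(\|u-z\|)\le t\}$, if not empty, is an open or closed ball about $z$. By (7), its radius $\rho$ satisfies

$$F(\rho-)\le\Lambda_n(t)/n.\tag{8}$$

Write $\chi$ for the indicator. A *staircase* is a finite sum $\sum c_j\chi_{[0,t_j]}$ with $c_j\ge0$. Put $R_n(t)=1+\#\{i\le n:T_i<t\}$ and $g_n(t)=w(R_n(t)/k_n)$. With $T_{(j)}$ the order statistics of $T_1,\dots,T_n$,

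$$g_n=\sum_{j\le k_n}\Big(w\Big(\frac j{k_n}\Big)-w\Big(\frac{j+1}{k_n}\Big)\Big)\chi_{[0,T_{(j)}]}.\tag{9}$$

Let $\xi_i=Y_i-m(z)$. Then $W_nB_n(z)$ and $W_nV_n(z)$ are, respectively, the values at $g=g_n$ of

$$\sum_{i\le n}E\xi_ig(T_i)\qquad\text{and}\qquad\sum_{i\le n}\big(\xi_ig(T_i)-E\xi_ig(T_i)\big).\tag{10}$$

*Blocks.* Fix $\epsilon\in\{1/4,1/5,\dots\}$. Constants in $O(\epsilon)$ and $O(\sqrt\epsilon)$ do not depend on $\epsilon$; other constants may. Choose $n_1\ge16$ so that $3k_n<n$ for $n\ge n_1$. Given $n_b$, put $\kappa_b=k_{n_b}$. Let $n_b'$ be the largest $n\le(1+\epsilon)n_b$ with $k_n\le(1+\epsilon)\kappa_b$, and set $I_b=\{n_b,\dots,n_b'\}$ and $n_{b+1}=n_b'+1$.

Since $n_{b+1}\kappa_{b+1}>(1+\epsilon)n_b\kappa_b$, we have $n_b^2\ge(1+\epsilon)^{b-1}$. Hence

$$\sum_b\exp(-(1+\epsilon)\ell_{n_b})<\infty.\tag{11}$$

For each $b$, either $\kappa_b\le(\kappa_{b+1}-\kappa_b)/\epsilon$, or $n_{b+1}>(1+\epsilon)n_b$. In the latter case $\kappa_b\log(1+\epsilon)\le\sum_{i\in I_b}k_i/i$. Therefore

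$$\kappa_1+\dots+\kappa_b\le CN_{n_b}.\tag{12}$$

Put $t_{b,0}=-1$ and $t_{b,j}=\inf\{t:\Lambda_{n_b}(t)\ge j\epsilon\kappa_b\}$ for $1\le j\le2/\epsilon$. Write $t_b=t_{b,2/\epsilon}$. By (7), for $n\in I_b$,

$$j\epsilon\kappa_b\le\Lambda_n(t_{b,j})\le(1+\epsilon)(j\epsilon\kappa_b+1)\le4\kappa_b.\tag{13}$$

Extend $w$ by $w(t)=w_0=\sup w$ for $t\le0$. Define staircases $g_b^\pm$ by $g_b^\pm=w((j\mp4)\epsilon)$ on $(t_{b,j-1},t_{b,j}]$ and $g_b^\pm=0$ beyond $t_b$. Let $\mathcal G_b$ be the set of staircases $g$ with $g_b^-\le g\le g_b^+$.

Every member of $\mathcal G_b$ is a bounded pointwise limit of members whose breakpoints are rational or among the $t_{b,j}$, and whose values are rational or among those of $g^\pm_b$. The suprema over $\mathcal G_b$ below are thus countable suprema.

*Lemma 2:* Almost surely, for all large $b$ and all $n\in I_b$, we have $g_n\in\mathcal G_b$ and

$$\Lambda_n(T_{(j)})\le j+7\epsilon k_n,\qquad T_{(j)}\le t_b\qquad(j\le k_n).\tag{14}$$

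Also, for large $b$ and $n\in I_b$,

$$\sum_{i\le n}Eg_b^\pm(T_i)^q=\kappa_b\Big(\int_0^1w^q+O(\epsilon)\Big),\qquad q=1,2.\tag{15}$$

*Proof:* Let $C_n(t)=\#\{i\le n:T_i\le t\}$. By (13) and Bernstein's inequality, $P(|C_n(t_{b,j})-\Lambda_n(t_{b,j})|>\epsilon\kappa_b/2)\le2e^{-\kappa_b/C}$ for $n=n_b,n_b'$. This is summable by (1) and (11). The Borel–Cantelli lemma, (13), and monotonicity in $n$ give, for large $b$, all $n\in I_b$, and all $j$,

$$|C_n(t_{b,j})/k_n-j\epsilon|\le3\epsilon,\qquad|\Lambda_n(t_{b,j})/k_n-j\epsilon|\le3\epsilon.\tag{16}$$

So on $(t_{b,j-1},t_{b,j}]$ we have $|R_n(t)/k_n-j\epsilon|\le4\epsilon$ and $\Lambda_n(t)\le(j+3)\epsilon k_n$. Furthermore $C_n(t_b)\ge k_n$. This proves $g_n\in\mathcal G_b$ and (14).

By summation by parts and (16), the sum in (15) is $k_n\big(\epsilon\sum_jw((j\mp4)\epsilon)^q+O(\epsilon)\big)$. Monotonicity of $w$ gives (15). ∎

For $z$ in the support of $\mu$, (8) and (13) show that the balls belonging to $t\le t_b$ shrink to $z$, uniformly in $i$. So if $E|\varphi(Y)|<\infty$, the differentiation theorem gives, for all $z$ mod $\mu$,

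$$E\varphi(Y_i)g(T_i)=\big(E(\varphi(Y)|X=z)+o(1)\big)Eg(T_i)\qquad(b\to\infty),\tag{17}$$

uniformly in $i$ and in staircases $g$ vanishing beyond $t_b$. If $p\ge2$, we apply this to $y$, $y^2$, and $(1+y^2)\chi_{\{|y|>A\}}$, $A=1,2,\dots$. In particular,

$$E\xi_i^2g(T_i)=(\sigma^2(z)+o(1))Eg(T_i).\tag{18}$$

The next lemma takes the place of local conditions on higher moments. Put $a_b=N_{n_b}^{1/p}$. Let $s=2$ if $p<2$ and $s=p+1$ otherwise, and define

$$\psi_b(y)=\min\Big\{\frac{1+|y|}{a_b},\Big(\frac{1+|y|}{a_b}\Big)^s\Big\},\qquad\Psi_b(z)=\sum_{i\le n_b'}E\psi_b(Y_i)\chi_{\{T_i\le t_b\}}.$$

*Lemma 3:* $\sum_b\Psi_b(z)<\infty$ for all $z$ mod $\mu$.

*Proof:* We use the cone argument of Stone [2], in the form given by Devroye and Györfi [20]. Here $\tau_i$ and $t_b$ depend measurably on $z$. Fix $x$, and cover $R^d\setminus\{x\}$ by $c_d$ cones with vertex $x$, within each of which all angles are less than $\pi/3$.

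Let $G$ be the set of $z\ne x$ in one cone for which the open ball about $z$ of radius $\|x-z\|$ has measure at most $4\kappa_b/n_b'$. For $z\in G$, this ball contains $G\cap S_{x,\|x-z\|}$. Exhausting $G$ by such sets gives $\mu(G)\le4\kappa_b/n_b'$.

By (7) and (13), each $z\neq x$ with $\tau_i(\|x-z\|)\le t_b$ lies in one of the sets $G$. For $z=x$, we have $\mu(\{x\})\,\#\{i\le n_b':\tau_i(0)\le t_b\}\le\Lambda_{n_b'}(t_b)\le4\kappa_b$. Thus

$$\sum_{i\le n_b'}\mu\{z:\tau_i(\|x-z\|)\le t_b\}\le4(c_d+1)\kappa_b,$$

and Fubini's theorem gives $\int\Psi_b\,d\mu\le4(c_d+1)\kappa_bE\psi_b(Y)$.

By (12), $\sum_{b:a_b\le t}\kappa_b\le Ct^p$. Group the $b$ according to $2^j\le a_b<2^{j+1}$. Since $1<p<s$,

$$\sum_b\kappa_b\psi_b(y)\le C\sum_{j\ge0}2^{jp}\min\Big\{\frac{1+|y|}{2^j},\Big(\frac{1+|y|}{2^j}\Big)^s\Big\}\le C'(1+|y|)^p.$$

Hence $\int\sum_b\Psi_b\,d\mu<\infty$. ∎

From now on, fix $z$ outside the countably many exceptional null sets above. Given numbers $\delta_{b,i}\in\{0,1\}$, let $U_{b,n}(g)$ be the sum over $i\le n$ of the variables $\xi_i\,(g-\delta_{b,i}g_b^+)(T_i)$, each centered at its expectation.

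*Lemma 4:* Let $p\ge2$ and $\lambda>0$, and suppose that for large $b$

$$\sup_{g\in\mathcal G_b}\sum_{i\le n_b'}E\xi_i^2(g-\delta_{b,i}g_b^+)^2(T_i)\le\lambda^2\kappa_b.\tag{19}$$

Then a.s., for large $b$,

$$\max_{n\le n_b'}\sup_{g\in\mathcal G_b}|U_{b,n}(g)|\le(1+2\epsilon)\lambda\sqrt{2\kappa_b\ell_{n_b}}+2\epsilon a_b.$$

For $p<2$ the bound holds without its first term and without (19).

*Proof:* Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'=\xi_i\chi_{\{|Y_i|\le a_b\}}$, and correspondingly $U=U'+U''$. Since $a_b\ge1$,

$$|\xi_i''|\le Ca_b\psi_b(Y_i),\qquad|\xi_i'|^s\le Ca_b^s\psi_b(Y_i),\qquad|g-\delta_{b,i}g_b^+|\le w_0\chi_{[0,t_b]}.\tag{20}$$

By Markov's inequality, $P(\max_n\sup_g|U''_{b,n}(g)|>\epsilon a_b)\le C\Psi_b(z)$. This is summable by Lemma 3.

Put $\Gamma_b=\sup_g|U'_{b,n_b'}(g)|$ and $Q^2=\sum_{i\le n_b'}(\xi_i')^2\chi_{\{T_i\le t_b\}}$. Let $e_i$ be independent random signs. For $g\in\mathcal G_b$,

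$$\Big|\sum_ie_i\xi_i'g(T_i)\Big|\le w_0\max_{t\le t_b}\Big|\sum_ie_i\xi_i'\chi_{\{T_i\le t\}}\Big|.$$

Given the sample, the right side has $L_2$ norm at most $2w_0Q$ by Doob's inequality. The sum $\sum_ie_i\xi_i'\delta_{b,i}g_b^+(T_i)$ has $L_2$ norm at most $w_0Q$. Symmetrization therefore gives

$$E\Gamma_b^2\le36w_0^2EQ^2.\tag{21}$$

If $p<2$, then $EQ^2\le Ca_b^2\Psi_b(z)$ by (20). Doob's inequality for the submartingale $\sup_g|U'_{b,n}(g)|$ gives $P(\max_n\sup_g|U'_{b,n}(g)|>\epsilon a_b)\le C\Psi_b(z)$, which is summable.

If $p\ge2$, then $E\Gamma_b=O(\sqrt{\kappa_b})$ by (13), (18), and (21). So $2E\Gamma_b\le\epsilon\lambda\sqrt{2\kappa_b\ell_{n_b}}$ for large $b$. Apply (6) to finite subsets of $\mathcal G_b$ with the maximum norm, taking $\delta=2\epsilon$ and $t=(1+\epsilon)\lambda\sqrt{2\kappa_b\ell_{n_b}}+\epsilon a_b$. Here $v\le\lambda^2\kappa_b$ by (19). Passing to the limit over the subsets and using (20), we get

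$$P\Big(\max_n\sup_g|U'_{b,n}(g)|>(1+2\epsilon)\lambda\sqrt{2\kappa_b\ell_{n_b}}+\epsilon a_b\Big)\le e^{-(1+\epsilon)\ell_{n_b}}+C\Psi_b(z).$$

This is summable by (11) and Lemma 3. In both cases the Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorem 1:* a) Take $\delta_{b,i}=0$. If $p\ge2$, then (15) and (18) give (19) with $\lambda^2=\sigma^2(z)\|w\|^2+O(\epsilon)$. By (10) and Lemmas 2 and 4, a.s. for large $n$,

$$W_n|V_n(z)|\le(1+2\epsilon)\lambda\sqrt{2k_n\ell_n}+2\epsilon N_n^{1/p},$$

the first term being absent if $p<2$. Let $\epsilon\to0$.

b) The upper bound follows from a) and (3). For the lower bound we may assume $\sigma(z)>0$. We treat the plus sign; the other follows on replacing $Y$ by $-Y$.

For fixed $t$, the balls $\{u:\tau_i(\|u-z\|)\le t\}$, $i\ge1$, all lie between the open and the closed ball of one common radius. For $t=t_{b,j}$, $j\ge1$, this radius tends to zero, and it is positive because $z$ is not an atom. By Lemma 1 and the definition of $t_{b,j}$,

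$$P(T_i\le t_{b,j})\sim j\epsilon\kappa_b/n_b\qquad\text{uniformly in }i.\tag{22}$$

Take $\delta_{b,i}=\chi_{\{i>\epsilon n_b\}}$. For $g\in\mathcal G_b$,

$$(g-\delta_{b,i}g_b^+)^2\le w_0(g_b^+-g_b^-)+w_0^2\chi_{\{i\le\epsilon n_b\}}\chi_{[0,t_b]}.$$

By (15), (18), and (22), condition (19) holds with $\lambda^2=O(\epsilon)$. Put $\eta_i=\xi_ig_b^+(T_i)$ and $J_b=\sum_{\epsilon n_b<i\le n_b}(\eta_i-E\eta_i)$. Lemmas 2 and 4 and (3) show that a.s., for large $b$,

$$|W_{n_b}V_{n_b}(z)-J_b|\le O(\sqrt\epsilon)\sqrt{\kappa_b\ell_{n_b}}.\tag{23}$$

Let $\omega=\epsilon\sum_jw((j-4)\epsilon)^2\ge\|w\|^2$. By (18), (22), and the inequality $(E\eta_i)^2\le E\eta_i^2\,P(T_i\le t_b)$, we have $\operatorname{var}\eta_i\sim\sigma^2(z)\omega\kappa_b/n_b$ uniformly in $i$. Thus

$$v_b=\operatorname{var}J_b\sim(1-\epsilon)\sigma^2(z)\omega\kappa_b.$$

We bound the tail of $J_b$ from below by de Acosta's grouping method [21]. Let $\Phi$ be the standard normal distribution function, and choose $x>0$ with $\Phi(-(1-\epsilon)x)>e^{-x^2/2}$. Divide the terms of $J_b$ into $L_b=\lfloor2\ell_{n_b}/x^2\rfloor$ groups whose sizes differ by at most one. The variance of each group is asymptotic to $v_b/L_b$, which tends to infinity by (1).

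On $\{|Y_i|\le A\}$ the $\eta_i$ are uniformly bounded. By (17) and (22), $E\eta_i^2\chi_{\{|Y_i|>A\}}\le(c_A+o(1))\kappa_b/n_b$, where $c_A\to0$ as $A\to\infty$. So Lindeberg's condition holds uniformly over the groups. For large $b$, each group sum therefore exceeds $(1-\epsilon)x\sqrt{v_b/L_b}$ with probability at least $e^{-x^2/2}$. By independence,

$$P\big(J_b\ge(1-\epsilon)x\sqrt{L_bv_b}\big)\ge e^{-L_bx^2/2}\ge1/\log n_b.\tag{24}$$

Since $n_{b+1}\le3n_b$, for each large $j$ there is a $b$ with $(3/\epsilon)^j\le n_b<3(3/\epsilon)^j$. Choose one such $b$ for each $j$. The corresponding ranges $(\epsilon n_b,n_b]$ are disjoint, so the events in (24) are independent, and their probabilities have an infinite sum. Infinitely many of them occur a.s. As $x^2L_b\sim2\ell_{n_b}$, (23) shows that the limit superior in (4) is at least $(1-\epsilon)^{3/2}\sigma(z)\|w\|-O(\sqrt\epsilon)$. Let $\epsilon\to0$.

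c) By (10), (13), (17) with $\varphi(y)=y$, and Lemma 2, $B_n(z)\to0$. If $K(z)<\infty$, then (8) and the definitions of $K$ and $D$ give, uniformly in $n\in I_b$ and $t\le t_b$,

$$\Big|\sum_{i\le n}E\xi_i\chi_{\{T_i\le t\}}\Big|\le\big(K(z)D(z)^{-\beta}+o(1)\big)\Lambda_n(t)^{1+\beta}n^{-\beta}.$$

By (9), (10), and (14), $|B_n(z)|$ is then at most

$$\big(K(z)D(z)^{-\beta}+o(1)\big)\Big(\frac{k_n}n\Big)^\beta\sum_{j\le k_n}\Big(w\Big(\frac j{k_n}\Big)-w\Big(\frac{j+1}{k_n}\Big)\Big)\Big(\frac j{k_n}+7\epsilon\Big)^{1+\beta}.$$

Summation by parts shows that the last sum is $A_w+O(\epsilon)+o(1)$. Let $\epsilon\to0$.

d) Replacing $y_n$ by $\max\{y_1,\dots,y_n,N_n^{1/(2p)}\}$, we may assume $1\le y_n\uparrow\infty$. Choose $n(1)<n(2)<\cdots$ with $N_{n(j)}\ge4^jy_{n(j)}^p$. Let $Y$ be symmetric and independent of $X$. Let the law of $|Y|$ put mass $2^{-j}y_{n(j)}^{-p}$ at $y_{n(j)}$ for each $j\ge1$, and the remaining mass at zero. Then $E|Y|^p=1$, $m=0$, and $V_n=m_n$.

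Let $\mathcal N_n$ be the set of indices that are among the $k_l$ nearest neighbors of $z$ at some time $l\le n$. The sequential ranks of the distances are independent and uniform. So the events that $X_i$ is a neighbor at time $i$ are independent, with probabilities $k_i/i$. By the strong law and $|\mathcal N_n|\ge k_n$, we get $|\mathcal N_n|\ge N_n/3$ for large $n$ a.s.

Given all the $X_i$, the probability that $|Y_i|<y_{n(j)}$ for every $i\in\mathcal N_{n(j)}$ is thus at most $\exp(-2^j/3)$ for large $j$. This is summable. Since $y_n\uparrow\infty$, there are a.s. infinitely many $n$ at which an index $i$ with $|Y_i|\ge y_n$ becomes a neighbor for the first time.

Now condition on all $X_i$ and $|Y_i|$. At each such $n$, the sign of this $Y_i$ is independent of the other signs and has not entered any earlier estimate. So $k_n|m_n(z)|\ge y_n$ has conditional probability at least $1/2$ given the earlier estimates. Lévy's conditional Borel–Cantelli lemma completes the proof. ∎

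*Proof of Theorem 2:* a) For the given $w$ and $c$,

$$A_w=\frac{1+\beta}{1+2\beta},\qquad\|w\|^2=2A_w,\qquad cC_*^2=\frac{(1+\beta)(1+2\beta)\sigma_0^2}{\beta^2}.$$

The two terms in (5) are therefore at most $2\beta C_*/(1+2\beta)$ and $C_*/(1+2\beta)$.

b) Let $\Omega_d$ be the volume of the unit ball, and let $X$ be uniform on a cube of side $\Delta=(\Omega_d/D_0)^{1/d}$. Then $D=D_0$ mod $\mu$. Let $Y-m(X)$ be $N(0,\sigma_0^2)$ and independent of $X$.

If $\alpha\le1$, put $\phi(u)=(1-\|u\|^\alpha)_+$ and $L=(1+\beta)K_0$. If $1<\alpha<2$, put $\phi(u)=(1-\|u\|^2)_+^3$ and take $L>0$ small.

For $i\ge3$, partition the cube into *cells of level $i$*, which are cubes of side $\Delta_i=\Delta/(i!)^4$. With $h_i=\Delta_i/(2+2^{1/\alpha})$, set

$$f_i(u)=Lh_i^\alpha\sum_xe_{i,x}\,\phi\Big(\frac{u-x}{h_i}\Big),\qquad m=\sum_{i\ge3}f_i.$$

Here $x$ runs over the centers of the cells of level $i$, and $e_{i,x}=\pm1$. The series converges uniformly.

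*Every choice of signs gives a member of $\mathcal P$.* Let $d_i(z,r)$ be the absolute difference between $f_i(z)$ and the Lebesgue average of $f_i$ over $S_{z,r}$. We first show that

$$d_i(z,r)\le K_0r^\alpha.\tag{25}$$

If $\alpha\le1$, distinct bumps of $f_i$ are at least $2^{1/\alpha}h_i$ apart, so $|f_i(u)-f_i(z)|\le L\|u-z\|^\alpha$. The average of $\|u-z\|^\alpha$ over $S_{z,r}$ is $r^\alpha/(1+\beta)$, and (25) follows. If $1<\alpha<2$, Taylor's formula gives $d_i(z,r)\le CLh_i^\alpha\min\{1,(r/h_i)^2\}\le CLr^\alpha$, so (25) holds for small $L$.

Put $\rho_i=h_i/i^2$. The function $f_i$ is smooth off the set $\Sigma_i$ formed by the centers and the boundaries of its bumps. The $2\rho_i$-neighborhood of $\Sigma_i$ has measure $O(i^{-2})$. So almost every $z$ lies in no $\Sigma_i$, and lies outside these neighborhoods for all $i\ge i(z)$. For such $z$, Taylor's formula gives $d_j(z,r)\le Cr^2\rho_j^{\alpha-2}$ whenever $j\ge i(z)$ and $r\le\rho_j$.

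For small $r$, choose $i$ with $(i+1)h_{i+1}<r\le ih_i$. Then $r\le\rho_{i-1}/i$, and

$$\sum_{j<i}d_j(z,r)\le O(r^2)+Cr^\alpha(r/\rho_{i-1})^{2-\alpha}=o(r^\alpha),\qquad\sum_{j>i}d_j(z,r)\le Ch_{i+1}^\alpha=o(r^\alpha).$$

Together with (25), this gives $K(z)\le K_0$.

*Choice of sample sizes.* Put $I=\Omega_d^{-1}\int\phi^2$ and $q_i=L^2h_i^{2\alpha+d}D_0I/\sigma_0^2$. Thus $\sigma_0^2q_i$ is the squared $L_2(\mu)$ norm of one bump of level $i$. Let

$$n(i)=\big\lfloor2(\log i-\sqrt{\log i})/q_i\big\rfloor,\qquad\pi_i=\Phi\big(-\sqrt{n(i)q_i}\big).$$

We consider only large $i$. Then $n(i)$ increases, $\ell_{n(i)}\sim\log i$, and

$$n(i-1)q_i=O(i^{-4}\log i),\qquad\pi_i\ge\frac{e^{\sqrt{\log i}}}{Ci\sqrt{\log i}}.\tag{26}$$

Moreover,

$$\Big(\frac{n(i)}{\ell_{n(i)}}\Big)^\gamma Lh_i^\alpha\to L^{1-2\gamma}\Big(\frac{2\sigma_0^2}{D_0I}\Big)^\gamma>0.\tag{27}$$

For $\alpha\le1$ we have $I=2\beta^2/((1+\beta)(1+2\beta))$, so this limit is $C_*$.

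Let $G_i$ be the set of $z$ whose cell of level $i+1$ lies within distance $h_i/\log i$ of the center of its cell of level $i$. The $G_i$ are independent under $\mu$, and $\mu(G_i)\ge(\log i)^{-d}/C$. By (26), $\sum_i\pi_i\mu(G_i)=\infty$. Hence

$$\sum_i\pi_i\chi_{G_i}(z)=\infty\qquad\text{for all }z\text{ mod }\mu.\tag{28}$$

*Infinitely many tests fail.* Fix $z$ satisfying (28), and let the signs be independent and uniform. Write $e_i$ for the sign of the cell of level $i$ containing $z$. Guess $e_i=1$ if $\hat m_{n(i)}(z)\ge\sum_{j<i}f_j(z)$, and $e_i=-1$ otherwise. Let $E_i$ be the event that this guess is wrong. If $z\in G_i$, then on $E_i$

$$|\hat m_{n(i)}(z)-m(z)|\ge|f_i(z)|-\sum_{j>i}Lh_j^\alpha=(1-o(1))Lh_i^\alpha.\tag{29}$$

Let $\mathcal F_i$ be the $\sigma$-field generated by $Z^{n(i)}$ and the $e_j$, $j\le i$, so that $E_i\in\mathcal F_i$. Let $\mathcal H_i\supset\mathcal F_{i-1}$ be generated by $Z^{n(i-1)}$ and all signs $e_{j,x}$ except $e_i$.

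Given $\mathcal H_i$, the guess is a test between two simple hypotheses, based on the observations with $n(i-1)<l\le n(i)$. Let $f$ be the bump carrying $e_i$. Since the noise is normal, the sum of the two error probabilities is at least

$$2E\,\Phi\Big(-\sigma_0^{-1}\Big(\sum_lf(X_l)^2\Big)^{1/2}\Big)\ge2\pi_i,$$

where we used the convexity of $t\mapsto\Phi(-\sqrt t)$. With $u_i=|2P(e_i=1|\mathcal H_i)-1|$, it follows that

$$P(E_i|\mathcal H_i)\ge(1-u_i)\pi_i\ge\pi_i-u_i.$$

Given the other signs, the mean of $u_i$ is the total variation distance between the two laws of $Z^{n(i-1)}$. Their Kullback–Leibler divergence is $2n(i-1)q_i$. By Pinsker's inequality and (26), $\sum_iEu_i<\infty$. Hence $\sum_iE(u_i|\mathcal F_{i-1})<\infty$ a.s., and (28) gives

$$\sum_i\chi_{G_i}(z)P(E_i|\mathcal F_{i-1})=\infty\quad\text{a.s.}$$

By Lévy's lemma, $E_i$ occurs a.s. for infinitely many $i$ with $z\in G_i$. By (29), $\limsup(n/\ell_n)^\gamma|\hat m_n(z)-m(z)|$ is then at least the limit in (27). This holds for all $z$ mod $\mu$. Fubini's theorem now gives one fixed choice of signs for which it holds a.s. at $z=X$. ∎
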